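\documentclass{article}
\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\def\bn{\mathbf{n}}
\def\bN{\mathbf{N}}
\def\bd{\mathbf{d}}
\def\one{\mathbf{1}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}

\begin{document}

\title{Autonomous-Server Tandem Queues:\\
An Index Rule for the Order of the Stations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how to order the stations of a tandem line that is attended by a single
autonomous server. Buffers are unlimited, a station has exponential service
times of rate $\mu$ and exponential visit times of rate $\alpha$, and the
server moves along a cyclic route, in equilibrium and independently of the
arrivals. For every route, we determine exactly when one order of two adjacent
stations gives each job a stochastically smaller sojourn time than the other,
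for all arrival processes and all switch-over times. For two queues, and for
any number of queues visited against the flow of jobs, it is optimal to sort
the stations by increasing $\mu+\alpha$. If the server follows the flow and the
last station is fixed, an order that is optimal in this sense exists precisely
when $\mu+\alpha$ and $\alpha$ can be sorted simultaneously. Finally, we show
that the wrong order can multiply the mean sojourn time by an arbitrarily large
factor, even for two queues with Poisson arrivals.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Queues in series share a server when one operator tends several machines, or
when the links of a multi-hop wireless path can be used only one at a time.
Al~Hanbali, de~Haan, Boucherie and van~Ommeren \cite[Sec.~7]{source} treat such
a line as a polling system. Under their autonomous-server discipline, the
server stays at a station for an exponential time of rate $\alpha$, whether or
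not there is work, and meanwhile serves jobs at rate $\mu$. They relate the
queue-length generating functions at the two ends of a visit, so that the
stationary distribution can be computed by iteration. Delay approximations for
related models are given in \cite{asmta,peis}. In \cite{source} the order of
the stations is part of the data. We ask which order is best.

For stations that have their own servers this question is classical. Weber
\cite{weber} proved that exponential servers are interchangeable: for every
arrival process, the law of the departure process does not depend on their
order; see also \cite{tw}. Tembe and Wolff \cite{tembe} found a stochastically
optimal order when the service times do not overlap, and for two stations of
which one is deterministic. Exact comparisons also exist for certain lines with
finite buffers \cite{ding,cheng}. For general lines, Whitt \cite{whitt}
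developed heuristic rules from approximations.

One might expect Weber's conclusion to carry over to the autonomous server. The
number of jobs that can be served in a visit is geometric, and servers with
geometric batches are again interchangeable \cite{dmo,mp}. However, those
results require an input that is independent of the batch sizes. Here a large
batch goes together with a long visit, which holds up all other stations while
new jobs arrive. We will see that this dependence makes the order matter. We
know of no earlier ordering result for this model.

In this paper, we find the necessary and sufficient condition under which one
order of two adjacent stations stochastically beats the other, for every job,
every arrival process independent of the server, and all switch-over times. The
line may have any length and the server, which is taken in equilibrium, may
follow any cyclic route. The station with the smaller value of
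\[
\nu:=\mu+\alpha
\]
must come first. Depending on the route, there is at most one further
condition, which compares the two rates $\alpha$. Note that stability is
decided by the ratios $\mu/\alpha$, so the rule need not put the bottleneck
first. For Poisson arrivals we also identify the cases of equality in steady
state, and we show that the gain is unbounded.

The proof borrows two ideas. The first is the reversal of a production line
\cite{ys,muth}, which turns arrival epochs into deadlines. The second is the
swap operator of Petrov and Saenz \cite{ps1,petrov,ps2}, a Markov kernel that
exchanges the speeds of two neighbouring particles in an exclusion process. We
replace its scalar parameter by a signed measure that shifts time. The resulting
operator still exchanges two stations, but it does not commute with the
deadlines. The new step is that the commutator has a sign, which converts a
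symmetry into an inequality.

Section~\ref{sec:model} specifies the model and the ordering condition.
Section~\ref{sec:rev} introduces the reversed model and its visit kernels. We
prove that the condition is sufficient in Section~\ref{sec:exch} and necessary
in Section~\ref{sec:nec}. Section~\ref{sec:best} derives the best order of a
whole line, and Section~\ref{sec:poisson} treats Poisson arrivals.
Section~\ref{sec:conc} discusses the limits of the results.

\section{Model}
\label{sec:model}

Jobs pass through $M\ge2$ first-in-first-out queues $Q_1,\ldots,Q_M$ with
unlimited buffers, in this order. The \emph{station} placed at $Q_l$ is a pair
$(\mu_l,\alpha_l)$ of positive rates, and $\nu_l:=\mu_l+\alpha_l$. Service
times at $Q_l$ are exponential with rate $\mu_l$. A visit to $Q_l$ lasts an
exponential time with rate $\alpha_l$, and its end interrupts any service in
progress. The server visits each queue once per cycle, in an arbitrary fixed
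cyclic order that we call the \emph{route}. Each leg of the route takes a
switch-over time, whose distribution has finite mean and may be concentrated at
zero. All these times are independent. We write $C$ for the length of a cycle.

The movement of the server does not depend on the jobs, and we take it to be
stationary on the whole time axis. The line is initially empty. Jobs arrive at
$Q_1$ at epochs $0\le a_1\le a_2\le\cdots$, which are independent of the
service, visit and switch-over times and otherwise arbitrary. Let $W_j$ be the
sojourn time of job $j$ in the line.

Fix $i\in\{1,\ldots,M-1\}$. A prime will refer to the line in which the
stations at $Q_i$ and $Q_{i+1}$ are exchanged. The route and the switch-over
times belong to the queues and are not changed. We say that the pair
$Q_i,Q_{i+1}$ is \emph{well ordered} if
\[
\PP(W_j\le w)\ \ge\ \PP(W_j'\le w)\qquad\mbox{for all $j$ and $w$,}
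\]
for all arrival processes and all switch-over distributions.

Let $U$ be the set of queues that the server visits from a visit to $Q_i$ up to
the next visit to $Q_{i+1}$, both included. Our aim is to show that the pair is
well ordered if and only if
\begin{equation}
\nu_i\le\nu_{i+1}\quad\mbox{and}\quad
\begin{cases}
\alpha_i\le\alpha_{i+1}, & \mbox{if } Q_M\notin U,\\
\alpha_i\ge\alpha_{i+1}, & \mbox{if } Q_M\in U,\ Q_1\notin U,\\
\mbox{no further condition}, & \mbox{if } Q_M\in U,\ Q_1\in U.
\end{cases}
\label{eq:cond}
\end{equation}

We use the following notation. The $l$-th unit vector of $\mathbb{Z}^M$ is
$e_l$, and $e_{M+1}:=0$. A finite signed measure $m$ on $[0,\infty)$ is
identified with its Laplace transform in the variable $s$. Thus products are
convolutions, $1$ is the unit mass at zero, and $1/(b+s)$ has density $e^{-bu}$
for $b>0$. A measure acts on bounded functions of time by
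\[
(mv)(t):=\int v(t+u)\,m(du).
\]

\section{Reversed model}
\label{sec:rev}

In this section, we express the sojourn times through a line without arrivals,
and we write the departure law of that line as a product of kernels.

\subsection{From arrivals to deadlines}

During the visits to $Q_l$, let \emph{opportunities} occur according to a
Poisson process of rate $\mu_l$. Since service is memoryless, we may assume
that at each opportunity the first job of $Q_l$, if any, moves on. Job $j$ then
leaves $Q_l$ at the first opportunity of $Q_l$ after it has entered $Q_l$ and
job $j-1$ has left $Q_l$.

Let the arrival epochs be deterministic, and fix $K$ and $t$. Consider arrays
$u(j,l)$, $j\le K$, $l\le M$, that increase strictly in both indices, with
$u(j,l)$ an opportunity of $Q_l$ and $u(j,1)>a_j$. By induction, the actual
service completions form the entrywise smallest such array. Hence job $K$ has
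left by time $t$ if and only if some such array has $u(K,M)\le t$.

Now run time backwards from $t$. The server is again stationary and follows the
reversed route. Call $Q_{M+1-l}$ \emph{node} $l$, and denote its rates by
$\hat\mu_l,\hat\alpha_l,\hat\nu_l$. In the \emph{reversed model}, $K$ jobs wait
at node $1$ at time zero and use the reversed opportunities to pass through
nodes $1,\ldots,M$. Let $\tau_1<\cdots<\tau_K$ be their departure epochs from
node $M$, and let
\[
F(\bd):=\PP(\tau_1\le d_1,\ldots,\tau_K\le d_K).
\]
The substitution $\hat u(j,l):=t-u(K+1-j,M+1-l)$ maps the arrays above with
$u(K,M)\le t$ onto the increasing arrays of reversed opportunities with
$\hat u(1,1)\ge0$ and $\hat u(j,M)<t-a_{K+1-j}$. Such an array exists if and
only if the service completions of the reversed model form one. Here we use
that almost surely no opportunity occurs at a given epoch. We conclude that
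\begin{equation}
\PP(a_K+W_K\le t)=F(t-a_K,\ldots,t-a_1).
\label{eq:dual}
\end{equation}
Every vector of \emph{deadlines} $0\le d_1\le\cdots\le d_K$ arises in this way,
and random arrivals are handled by conditioning. So the pair is well ordered if
and only if $F(\bd)\ge F'(\bd)$ for all $K$, all such $\bd$ and all switch-over
distributions.

\subsection{Visit kernels}

The queue-length vector $\bn=(n_1,\ldots,n_M)$ of the nodes lies in the finite
set where $n_1+\cdots+n_M\le K$. Our kernels are matrices indexed by this set.
Their entries are measures that record the elapsed time, and they act on
bounded functions $v(\bn,t)$. We often omit $t$. Define
\[
x_l:=\frac{\hat\mu_l}{\hat\nu_l+s},\qquad
\phi_l:=\frac{\hat\alpha_l}{\hat\alpha_l+s},
\]
\[
S_lv(\bn):=\one_{\{n_l>0\}}\,v(\bn-e_l+e_{l+1}),\qquad
Z_l(x)v(\bn):=\big(1-x\one_{\{n_l>0\}}\big)v(\bn).
\]
Suppose the server is at node $l$. If the node is not empty, the next event is
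a service, with measure $x_l$, or the end of the visit, with measure
$\hat\alpha_l/(\hat\nu_l+s)=\phi_l(1-x_l)$. If the node is empty, the visit
ends with measure $\phi_l$. Therefore the kernel of a visit, or of the
remainder of a visit, is
\[
V_l:=\phi_l\,G_l(x_l),\qquad G_l(x):=\sum_{r\ge0}(xS_l)^rZ_l(x),
\]
where the sum is finite.

Let $R$ be the kernel from the end of a visit to node $M$ to the start of the
next one. It is the product of the switch-over measures and of the $V_l$,
$l\ne M$, in the order of the reversed route. Similarly, let $R_0$ be the kernel
from the start of a visit to node $1$ to the start of the next visit to node
$M$. With the server at node $M$, the kernel up to and including the next
departure is
\begin{equation}
H:=\sum_{r\ge0}\big(\phi_MZ_M(x_M)R\big)^r\,x_MS_M .
\label{eq:H}
\end{equation}
This series converges in total variation, because its terms describe disjoint
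events.

Let $T_0\ge0$ be the first time at which the server is at node $1$, and let $I$
be the time between two visits to that node. By stationarity, $T_0$ has an atom
$1/(\hat\alpha_1\EE[C])$ at zero and density $\PP(I>u)/\EE[C]$ for $u>0$. Since
$\EE[e^{-sC}]=\phi_1\EE[e^{-sI}]$, its law is
\begin{equation}
\omega=\frac{1-\EE[e^{-sC}]}{s\,\EE[C]}\cdot\frac1{\phi_1}.
\label{eq:omega}
\end{equation}
Put $\pi v:=(\omega R_0v)(Ke_1,0)$, and let $\chi_j$ be multiplication by
$\one_{\{t\le d_j\}}$. The Markov property at the departure epochs gives
\begin{equation}
F(\bd)=\pi\,H\chi_1\,H\chi_2\cdots H\chi_K\,\one .
\label{eq:F}
\end{equation}

\section{Exchange of two stations}
\label{sec:exch}

In this section, we derive an exact expression for $F-F'$. Let $p:=M-i$, so
that $Q_{i+1}$ is node $p$ and $Q_i$ is node $p+1$. On the reversed route, $U$
is the set of nodes visited from $p$ up to $p+1$. Write $x:=x_p$ and
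$y:=x_{p+1}$, and introduce the finite signed measures
\begin{align}
\theta&:=\frac yx=\frac{\mu_i}{\mu_{i+1}}
 \Big(1+\frac{\nu_{i+1}-\nu_i}{\nu_i+s}\Big),\label{eq:theta}\\
\psi&:=\frac{\phi_{p+1}}{\phi_p}=\frac{\alpha_i}{\alpha_{i+1}}
 \Big(1+\frac{\alpha_{i+1}-\alpha_i}{\alpha_i+s}\Big),\qquad
\psi^{-1}=\frac{\alpha_{i+1}}{\alpha_i}
 \Big(1+\frac{\alpha_i-\alpha_{i+1}}{\alpha_{i+1}+s}\Big),\label{eq:psi}
\end{align}
and $\kappa:=(1-x)/(1-y)$. Note that $\kappa\theta=\rho\psi$, with the constant
$\rho:=\mu_i\alpha_{i+1}/(\mu_{i+1}\alpha_i)$.

\subsection{A single visit}

For $0\le k\le n_p+n_{p+1}$, let $\bn^k$ be the state obtained from $\bn$ by
redistributing the jobs at nodes $p$ and $p+1$ so that $k$ of them are at
node $p+1$. Let
\[
\nabla_0v(\bn):=v(\bn^0),\qquad
\nabla_kv(\bn):=v(\bn^k)-v(\bn^{k-1}),\quad k\ge1 .
\]
These differences determine $v$. Define
\[
Lv(\bn):=\sum_{k=0}^{n_{p+1}}\theta^k\nabla_kv(\bn),\qquad
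\tilde Lv(\bn):=\nabla_0v(\bn)+\kappa\sum_{k=1}^{n_{p+1}}\theta^k\nabla_kv(\bn).
\]
If $\theta$ were a number in $(0,1)$, then $L$ would replace $n_{p+1}$ by its
minimum with a geometric variable, which is the swap operator of
\cite{ps1,petrov}. We claim that
\begin{align}
G_p(x)\,L&=\tilde L\,G_p(y),\label{eq:i1}\\
yS_{p+1}\,L&=L\,xS_{p+1},\label{eq:i2}\\
Z_{p+1}(y)\,\tilde L&=L\,Z_{p+1}(x).\label{eq:i3}
\end{align}

To prove (\ref{eq:i1}), sum by parts to get
\[
G_p(x)v(\bn^q)=v(\bn^q)+\sum_{k>q}x^{k-q}\nabla_kv(\bn),
\]
where $k$ runs up to $n_p+n_{p+1}$. Hence
\[
\nabla_0G_p(x)v=\sum_{k\ge0}x^k\nabla_kv,\qquad
\nabla_qG_p(x)v=(1-x)\sum_{k\ge q}x^{k-q}\nabla_kv,\quad q\ge1 .
\]
Since $\nabla_kLv=\theta^k\nabla_kv$ and $x\theta=y$, we find that
$\nabla_0G_p(x)Lv=\nabla_0G_p(y)v$ and, for $q\ge1$, that
$\nabla_qG_p(x)Lv=\kappa\theta^q\nabla_qG_p(y)v$. This is (\ref{eq:i1}).

If $n_{p+1}=0$, both sides of (\ref{eq:i2}) give zero and both sides of
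(\ref{eq:i3}) give $v(\bn)$. So let $n_{p+1}\ge1$. We have
$\nabla_0S_{p+1}v=0$ and
\[
\nabla_kS_{p+1}v(\bn)=\nabla_{k-1}v(\bn-e_{p+1}+e_{p+2}),\qquad k\ge1 .
\]
Thus $LS_{p+1}=\theta S_{p+1}L$, which gives (\ref{eq:i2}). Finally,
$\nabla_kZ_{p+1}(x)v$ equals $\nabla_0v$ for $k=0$, equals
$(1-x)\nabla_1v-x\nabla_0v$ for $k=1$, and equals $(1-x)\nabla_kv$ for $k\ge2$.
Therefore
\[
LZ_{p+1}(x)v=(1-y)\nabla_0v+(1-x)\sum_{k=1}^{n_{p+1}}\theta^k\nabla_kv
=(1-y)\tilde Lv,
\]
which gives (\ref{eq:i3}).

For $l\notin\{p,p+1\}$, the operators $S_l$ and $Z_l(x_l)$ commute with $L$ and
$\tilde L$. Indeed, their coefficients do not depend on $n_p$ or $n_{p+1}$,
they leave $n_{p+1}$ unchanged, and they can only add a job to node $p$.

\subsection{From one departure to the next}

Let $L_l:=\psi L$ for $l\in U\setminus\{p\}$ and $L_l:=\tilde L$ for all other
nodes. Let $l^+$ be the node visited after $l$. Then
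\begin{equation}
V_l\,L_{l^+}=L_l\,V_l',\qquad l=1,\ldots,M.
\label{eq:visit}
\end{equation}
For $l=p$ this follows from (\ref{eq:i1}), and for $l=p+1$ from (\ref{eq:i2})
and (\ref{eq:i3}), in both cases because $\phi_p\psi=\phi_{p+1}$. For the other
nodes $L_{l^+}=L_l$ commutes with $V_l=V_l'$. The switch-over measures commute
with all kernels, so (\ref{eq:visit}) yields
\[
R\,L_M=L_{M^+}R',\qquad R_0\,L_M=L_1R_0'.
\]
Moreover,
\[
\phi_MZ_M(x_M)\,L_{M^+}=L_M\,\phi_M'Z_M(x_M'),\qquad
x_MS_M\,L_M=L_M\,x_M'S_M,
\]
by (\ref{eq:i3}) and (\ref{eq:i2}) if $M=p+1$, and by commutation otherwise.
Inserting these relations into (\ref{eq:H}) gives $HL_M=L_MH'$.

We turn to the initial condition. Node $p+1$ is empty in state $Ke_1$, so $L$
and $\tilde L$ act there as the identity. The law of $C$ is not changed by the
exchange, so (\ref{eq:omega}) gives $\omega=\psi\omega'$ if $p=1$, and
$\omega=\omega'$ otherwise. It follows that $\pi L_M=\pi'$ if node $1$ is not
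in $U$, and $\pi L_M=\pi'\psi$ if it is. Put $\Lambda:=L_M$ in the first case
and $\Lambda:=\psi^{-1}L_M$ in the second. We have shown that
\begin{equation}
H\Lambda=\Lambda H',\qquad \pi\Lambda=\pi',\qquad
\Lambda v(\bn)=\sum_{k=0}^{n_{p+1}}m_k\nabla_kv(\bn).
\label{eq:Lambda}
\end{equation}
Recalling that node $1$ is $Q_M$ and node $M$ is $Q_1$, the measures $m_k$ are
\begin{equation}
\begin{array}{ll|cc}
 & & m_0 & m_k,\ k\ge1\\ \hline
Q_M\notin U, & Q_1\notin U & 1 & \rho\,\psi\,\theta^{k-1}\\
Q_M\notin U, & Q_1\in U & \psi & \psi\,\theta^{k}\\
Q_M\in U, & Q_1\notin U & \psi^{-1} & \rho\,\theta^{k-1}\\
Q_M\in U, & Q_1\in U & 1 & \theta^{k}
\end{array}
\label{eq:table}
\end{equation}
In each row $m_0$ has total mass one, so that $\Lambda\one=\one$.

\subsection{Effect of the deadlines}

Let $v_K:=\one$ and $v_{j-1}:=H'\chi_jv_j$. For a state $\bn$ with $K-j$ jobs,
$v_j(\bn,t)$ is the probability that the exchanged model, started in $\bn$ at
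time $t$ with the server at node $M$, meets the deadlines $d_{j+1},\ldots,d_K$.
For given opportunities, moving the first job of node $p$ to the back of node
$p+1$ delays no departure. Hence, on these states,
\begin{equation}
\nabla_kv_j\ge0\qquad\mbox{for all }k\ge0 .
\label{eq:mono}
\end{equation}

Let $A_j:=\pi H\chi_1\cdots H\chi_j\Lambda v_j$. By (\ref{eq:F}) and
(\ref{eq:Lambda}), we have $A_K=F(\bd)$, $A_0=\pi'v_0=F'(\bd)$, and
\[
A_j-A_{j-1}=\pi H\chi_1\cdots H\chi_{j-1}\,H\,(\chi_j\Lambda-\Lambda\chi_j)\,v_j .
\]
For any measure $m$,
\[
\big((\chi_jm-m\chi_j)v\big)(t)=\one_{\{t\le d_j\}}\int_{u>d_j-t}v(t+u)\,m(du).
\]
Let $\bN_j$ be the state just after $\tau_j$, and let $q_j$ be its number of
jobs at node $p+1$. Summing over $j$, we obtain the key identity
\begin{align}
F(\bd)-F'(\bd)=\sum_{j=1}^K\EE\bigg[&\one_{\{\tau_1\le d_1,\ldots,\tau_j\le d_j\}}
\nonumber\\
&\times\sum_{k=0}^{q_j}\int_{u>d_j-\tau_j}\nabla_kv_j(\bN_j,\tau_j+u)\,m_k(du)\bigg].
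\label{eq:key}
\end{align}
It holds for all values of the parameters. Under (\ref{eq:cond}), all $m_k$ in
(\ref{eq:table}) are nonnegative measures, by (\ref{eq:theta}) and
(\ref{eq:psi}). Then (\ref{eq:mono}) shows that every term of (\ref{eq:key}) is
nonnegative. In the last row of (\ref{eq:table}) with $\nu_i=\nu_{i+1}$, all
$m_k$ are concentrated at zero and every term vanishes. By (\ref{eq:dual}), we
have proved the following.

\begin{theorem}
\label{th:suff}
If (\ref{eq:cond}) holds, then the pair $Q_i,Q_{i+1}$ is well ordered. If
$Q_1,Q_M\in U$ and $\nu_i=\nu_{i+1}$, then $W_j$ and $W_j'$ have the same
distribution for every $j$.
\end{theorem}

\begin{remark}
If $K$ jobs have arrived by time $t$, the line then holds at most $r<K$ jobs
exactly when job $K-r$ has left. So Theorem~\ref{th:suff} also orders the total
number of jobs in the line at any fixed time.
\end{remark}

\section{Necessity of the condition}
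\label{sec:nec}

In this section, we assume that the pair is well ordered, so that $F\ge F'$,
and we derive the two parts of (\ref{eq:cond}).

\subsection{The rates $\alpha$}

Take zero switch-over times. Suppose first that exactly one of $Q_1$ and $Q_M$
is in $U$. For $K=1$ and $d_1>0$, identity (\ref{eq:key}) reads
\[
F(d_1)-F'(d_1)=\EE\big[\one_{\{\tau_1\le d_1\}}\,m_0\big((d_1-\tau_1,\infty)\big)\big].
\]
By (\ref{eq:psi}) and (\ref{eq:table}), this has the sign of
$\alpha_{i+1}-\alpha_i$ if $Q_M\notin U$, and the opposite sign if $Q_M\in U$.

Suppose next that neither queue is in $U$, and take $K=2$ and $0<d_1<d_2$.
Since $m_0=1$, only the term $j=k=1$ of (\ref{eq:key}) remains, with
$m_1=\rho\psi$. The event $\{\tau_1\le d_1,\ \bN_1=e_{p+1}\}$ has positive
probability. Also $\nabla_1v_1(e_{p+1},t)>0$ for $t<d_2$, because with positive
probability a job at node $p+1$ departs by $d_2$ while node $p$ gets no
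opportunity. Hence $F-F'$ has the sign of $\alpha_{i+1}-\alpha_i$. In all cases
we obtain the condition on $\alpha_i$ and $\alpha_{i+1}$ in (\ref{eq:cond}).

\subsection{The index $\nu$}

We will choose deadlines that force many jobs through the reversed model in a
bounded number of cycles. Let the switch-over time into node $1$ be a constant
$c$, and let all others be zero.

From time $T_0$ on, call the $h$-th visit to node $1$ visit $(1,h)$, and let
cycle $h$ begin with it. Call the first visit to node $l+1$ after visit $(l,h)$
visit $(l+1,h)$. Let $D_{l,h}$ be the number of jobs that have left node $l$ by
the end of visit $(l,h)$. With $D_{0,h}:=K$ and $D_{l,0}:=0$,
\begin{equation}
D_{l,h}=\min\big(D_{l,h-1}+\xi_{l,h},\,D_{l-1,h}\big),
\label{eq:batch}
\end{equation}
where the numbers of opportunities $\xi_{l,h}$ are independent and
$\PP(\xi_{l,h}\ge r)=\gamma_l^r$, with $\gamma_l:=\hat\mu_l/\hat\nu_l$.
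Recursion (\ref{eq:batch}) is a discrete-time tandem of geometric batch
servers. Exchanging two adjacent servers of this kind, fed by an independent
input, leaves the law of their output process unchanged
\cite[Theorem~6.1]{mp}. Hence the event
\[
\mathcal{E}:=\{D_{M,1}\ge1,\ D_{M,M+1}=K\}
\]
has the same positive probability in both lines.

\medskip\noindent
{\bf Limit for $c\to\infty$}. Fix $K\ge2$. Let visit $(M,1)$ belong to cycle
$r_0$; this number depends only on the route, and $r_0\le M$. If job $j$
departs in cycle $r$, then $\tau_j=T_0+(r-1)c+\sigma_j$, where $\sigma_j$ is
the time that the server spends on visits between $T_0$ and $\tau_j$. The event
$\mathcal{E}$ and the $\sigma_j$ are independent of $T_0$, and their joint law
does not depend on $c$. Take
\[
d_1=(r_0-\tfrac12)c,\qquad d_2=\cdots=d_K=(r_0+M-\tfrac14)c .
\]
If all deadlines are met, then $\mathcal{E}$ occurs and $T_0+\sigma_1\le c/2$.
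The converse holds when $\sigma_K\le c/4$. On $\mathcal{E}$, the time
$\sigma_K$ is bounded by the total visit time of $2M$ cycles, which has an
exponential tail. The density of $T_0$ on $(0,c)$ is $1/\EE[C]$, and so
\[
\EE[C]\,F(\bd)=\PP(\mathcal{E})\Big(\frac c2+\frac1{\hat\alpha_1}
-\EE[\sigma_1\,|\,\mathcal{E}]\Big)+o(1),\qquad c\to\infty .
\]
The same expansion holds for $F'$. Thus $F\ge F'$ implies that, for every
$K\ge2$,
\begin{equation}
\EE[\sigma_1\,|\,\mathcal{E}]-1/\hat\alpha_1\ \le\
\EE[\sigma_1'\,|\,\mathcal{E}']-1/\hat\alpha_1' .
\label{eq:sigma}
\end{equation}

\medskip\noindent
{\bf Limit for $K\to\infty$}. Let $\mathcal{P}$ be the polytope of arrays in
$[0,1]^{M\times M}$ that are nonincreasing in the first index and nondecreasing
in the second. On $\mathcal{E}$, the array $D=(D_{l,h})_{1\le l,h\le M}$ can be
any integer point of $K\mathcal{P}$ with $D_{M,1}\ge1$. By (\ref{eq:batch}),
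the probability that $\mathcal{E}$ occurs with a given array is
\[
\prod_{l=1}^M\gamma_l^K\ \prod_{l,h=1}^M(1-\gamma_l)^{\one_{\{D_{l,h}<D_{l-1,h}\}}} .
\]
The second product equals a fixed positive constant in the interior of
$K\mathcal{P}$, and it is at most one on the boundary. So, given $\mathcal{E}$,
the array $D/K$ converges in law to a uniform point $Y$ of $\mathcal{P}$,
whatever the rates are.

Given $\mathcal{E}$ and $D$, a visit to node $l$ with $r$ services has mean
length $r/\hat\nu_l$ plus either $1/\hat\nu_l$ or $1/\hat\alpha_l$. For $l<M$,
let $(l,h_l)$ be the last visit to node $l$ before visit $(M,1)$. Then
$M\ge h_1\ge\cdots\ge h_{M-1}\ge1$. On $\mathcal{E}$, the time $\sigma_1$
covers at most $M^2$ visits, with $D_{l,h_l}$ services at node $l<M$ and one
service at node $M$. Therefore
\[
\lim_{K\to\infty}\frac{\EE[\sigma_1\,|\,\mathcal{E}]}{K}
=\sum_{l=1}^M\frac{g_l}{\hat\nu_l},\qquad
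g_l:=\EE[Y_{l,h_l}]\ \ (l<M),\quad g_M:=0 .
\]
The weights $g_l$ depend only on the route. They decrease strictly, since
almost surely $Y_{l,h_l}\ge Y_{l,h_{l+1}}>Y_{l+1,h_{l+1}}$ and all entries of
$Y$ are positive. Dividing (\ref{eq:sigma}) by $K$ and passing to the limit
gives
\[
(g_p-g_{p+1})\Big(\frac1{\nu_{i+1}}-\frac1{\nu_i}\Big)\le0,
\]
that is, $\nu_i\le\nu_{i+1}$. Together with Theorem~\ref{th:suff}, this proves
our main result.

\begin{theorem}
\label{th:main}
For every $M\ge2$, every route and all rates at the other queues, the pair
$Q_i,Q_{i+1}$ is well ordered if and only if (\ref{eq:cond}) holds.
\end{theorem}

\section{Best order}
\label{sec:best}

Call an arrangement of given stations \emph{best} if it stochastically
minimizes every $W_j$, for all arrival processes and all switch-over
distributions. In a best arrangement, every adjacent pair that may be exchanged
satisfies (\ref{eq:cond}). Conversely, any arrangement can be turned into a
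given target by adjacent exchanges, each of which puts two stations in the
relative order that they have in the target. The target is best if each of
these exchanges produces a pair that satisfies (\ref{eq:cond}).

It remains to read off (\ref{eq:cond}). On the route $Q_M,Q_{M-1},\ldots,Q_1$,
the set $U$ contains all queues, for every $i$. On the route
$Q_1,Q_2,\ldots,Q_M$, we have $U=\{Q_i,Q_{i+1}\}$, so that $Q_M\notin U$ for
$i\le M-2$. If all rates $\alpha$ are equal, the second part of (\ref{eq:cond})
holds on every route. This gives the following rules.

\begin{corollary}
\label{cor:best}
\mbox{}
\begin{enumerate}
\item[(a)] If $M=2$, or if the route is $Q_M,\ldots,Q_1$, the best arrangements
are exactly those with $\mu_1+\alpha_1\le\cdots\le\mu_M+\alpha_M$.
\item[(b)] If the route is $Q_1,\ldots,Q_M$ and the station at $Q_M$ is fixed,
the best arrangements of the other stations are exactly those in which both
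$\mu_l+\alpha_l$ and $\alpha_l$ are nondecreasing for $l\le M-1$. There is no
best arrangement if these two requirements conflict.
\item[(c)] If all $\alpha_l$ are equal, then on every route the best
arrangements are exactly those with $\mu_1\le\cdots\le\mu_M$.
\end{enumerate}
\end{corollary}

\begin{remark}
Take $M=2$. By (a), the station $(\mu,\alpha)=(2,1)$ should precede $(1,3)$,
although the latter is both slower and visited more briefly. By
Theorem~\ref{th:suff}, the stations $(2,1)$ and $(1,2)$ give the same
sojourn-time distributions in either order, although their capacities differ by
a factor of four.
\end{remark}

\section{Poisson arrivals}
\label{sec:poisson}

In this section, we show that the order still matters in steady state. Let the
arrivals be Poisson with rate
\[
\lambda<\lambda^*:=\min_l\frac{\mu_l}{\alpha_l\,\EE[C]} .
\]
The opportunities of $Q_l$ have long-run rate $\mu_l/(\alpha_l\EE[C])$, and the
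output rate of a queue is the minimum of its input and opportunity rates.
Hence, in the reversed model with infinitely many jobs at node $1$ and finitely
many elsewhere, $\tau_j/j\to1/\lambda^*$ almost surely. Let
$0=\Gamma_0<\Gamma_1<\cdots$ be an independent Poisson process of rate
$\lambda$. Jobs are not affected by later jobs, so (\ref{eq:dual}) shows that
$W_K$ converges in law to $W:=\sup_j(\tau_j-\Gamma_{j-1})<\infty$, and that
\begin{equation}
\PP(W\le w)=\lim_{K\to\infty}\EE\big[F(w,w+\Gamma_1,\ldots,w+\Gamma_{K-1})\big].
\label{eq:steady}
\end{equation}

\subsection{Strict inequality}

Assume (\ref{eq:cond}), and exclude identical stations and the case of equality
in Theorem~\ref{th:suff}. By (\ref{eq:table}), there is then a $k\in\{0,2\}$
such that $m_k$ has a positive density on $(0,\infty)$. Use the deadlines of
(\ref{eq:steady}) in (\ref{eq:key}), and keep only the term with $j=1$, this
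$k$, and $\bN_1=\bn:=(K-3)e_1+2e_{p+1}$.

The event $\mathcal{B}:=\{\bN_1=\bn\}$ has positive probability. It occurs if
visit $(l,1)$ has three opportunities for $l\le p$ and one for $l>p$, and the
other visits before $\tau_1$ have none. The law of $\tau_1$ on $\mathcal{B}$
does not depend on $K\ge4$. For $r=0,1,2$, the mean of $v_1(\bn^r,t)$ over the
deadlines decreases with $K$ to a limit $f_r(t)$, the probability of meeting all
of $d_2,d_3,\ldots$\,. With $f_{-1}:=0$, bounded convergence gives
\begin{align}
&\PP(W\le w)-\PP(W'\le w)\nonumber\\
&\qquad\ge\EE\Big[\one_{\mathcal{B}}\one_{\{\tau_1\le w\}}
\int_{u>w-\tau_1}(f_k-f_{k-1})(\tau_1+u)\,m_k(du)\Big].
\label{eq:strict}
\end{align}

We check that $f_0(t)>0$ and $f_2(t)>f_1(t)$ for $t>w$. Run the model from
$\bn^0$, $\bn^1$ and $\bn^2$ with the same opportunities, and condition on
these. The deadlines $d_2,d_3,\ldots$ form a Poisson process on $(w,\infty)$.
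For any $b$, this process has no point in $(w,b]$ with positive probability.
Given that, and for $b$ large, all deadlines are met with positive probability,
because $\lambda<\lambda^*$. Hence $f_0(t)>0$.

Next, with positive probability the second departure from $\bn^2$ is strictly
earlier than the second departure from $\bn^1$. It suffices that for $M+1$
cycles node $p$ gets no opportunity while the later nodes get two per visit.
Now require that $d_2$ and $d_3$ fall between these two epochs and that no
other deadline lies in $(w,b]$, with $b$ large. The run from $\bn^1$ then
misses $d_3$, whereas the run from $\bn^2$ meets all deadlines with positive
probability. Hence $f_2(t)>f_1(t)$. So the right-hand side of
(\ref{eq:strict}) is positive as soon as $\PP(\mathcal{B},\,\tau_1\le w)>0$,
and we obtain the following.

\begin{theorem}
\label{th:strict}
Let the arrivals be Poisson with rate $0<\lambda<\lambda^*$, and assume
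(\ref{eq:cond}). Then $W$ is stochastically smaller than $W'$. The two have the
same distribution if and only if the two stations are identical, or
$Q_1,Q_M\in U$ and $\nu_i=\nu_{i+1}$.
\end{theorem}

\subsection{Size of the gain}

Take $M=2$, zero switch-over times, $\lambda=1$, and an integer $n\ge3$. Let
station $A$ have rates $(1+1/n,\,1/n)$ and station $B$ rates $(\mu,\beta)$. The
line is stable if $\beta>1$ and $\mu$ is large. By Little's law, $\EE[W]$
equals the mean stationary number of jobs in the line.

\medskip\noindent
{\bf Station $A$ first}. Let $N_1$ and $N_2$ be the stationary queue lengths.
Here $Q_1$ is an M/M/1 queue with breakdowns of rate $1/n$ and repairs of rate
$\beta$, so that \cite{wc}
\[
\EE[N_1]=\frac{1+(1+1/n)\,n^{-1}(\beta+1/n)^{-2}}{(1+1/n)\,\beta/(\beta+1/n)-1},
\]
which tends to $n$ as $\beta\to\infty$. Let $J$ be the indicator that the
server is at $B$. For all $\mu\ge\mu_0$, the length $N_2$ is bounded by that of
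a queue which receives a job at every opportunity of $A$ and is served at rate
$\mu_0$ while $J=1$. For large $\mu_0$ this is a stable quasi-birth-and-death
process with two phases, so it has finite mean. Flow balance gives
$\PP(N_2J>0)=1/\mu$, and hence $\EE[N_2J]\to0$ as $\mu\to\infty$. The balance
equation for $N_2(1-J)$ is
\[
1+\beta\,\EE[N_2J]=\EE[N_2(1-J)]/n,
\]
so $\EE[N_2]\to n$. We may therefore choose $\beta$, and then $\mu$, so that
$\EE[W]\le3n$.

\medskip\noindent
{\bf Station $B$ first}. Look back from a fixed time. Let $X_0$ be the elapsed
part of the current visit to $A$, or zero if the server is at $B$. Let
$X_1,\ldots,X_n$ be the lengths of the last $n$ completed visits to $A$, most
recent first. These are independent and exponential with mean $n$. Consider the
longest of them. A job that arrives after its start cannot reach $A$ before its
end. So the number of jobs in the line is at least the number of arrivals since
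the start of that visit, minus the number of opportunities of $A$ since its
end. Conditioning on the movement of the server gives
\[
\EE[W']\ \ge\ \EE\Big[\max_{1\le r\le n}X_r\Big]
-\frac1n\,\EE[X_0+\cdots+X_{n-1}]\ \ge\ n(\log n-1).
\]
Thus $\EE[W']/\EE[W]\ge(\log n-1)/3$, which proves the last result.

\begin{theorem}
\label{th:ratio}
Over all stable two-queue lines with Poisson arrivals and zero switch-over
times, the ratio of the mean stationary sojourn times of the two orders is
unbounded.
\end{theorem}

\section{Discussion and Conclusion}
\label{sec:conc}

We have characterized the well-ordered pairs of adjacent stations in the
autonomous-server tandem model. The index is $\mu+\alpha$, and the route enters
only through the position of the two end queues relative to the pair. The
comparison does not need the queue-length distribution. It follows from
identity (\ref{eq:key}), which uses the exponential service and visit times in
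an essential way.

The necessity in Theorem~\ref{th:main} concerns all arrival processes and
switch-over times together. When (\ref{eq:cond}) fails for both orders of a
pair, each order beats the other for some job and some deadline in a suitable
system, and we do not decide which order has the smaller mean in a given one.

The rule does not carry over to the time-limited discipline of \cite{source},
under which the server also leaves a queue that becomes empty. Take $M=2$, zero
switch-over times, a common rate $\alpha$, and two jobs that arrive together.
As $\alpha\to0$, the mean sojourn time of the first job tends to
$2/\mu_1+1/\mu_2$. This favours putting the faster station first, contrary to
Corollary~\ref{cor:best}. We leave the best order under that discipline open.

\begin{thebibliography}{99}

\bibitem{source} A.~Al Hanbali, R.~de Haan, R.~J. Boucherie, and J.-K. van
Ommeren. Time-limited and k-limited polling systems: a matrix analytic
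solution. arXiv:0910.0702, 2009.

\bibitem{asmta} A.~Al Hanbali, R.~de Haan, R.~J. Boucherie, and J.-K. van
Ommeren. A tandem queueing model for delay analysis in disconnected ad hoc
networks. In \emph{Proc.\ ASMTA}, 2008.

\bibitem{peis} A.~Al Hanbali, R.~de Haan, R.~J. Boucherie, and J.-K. van
Ommeren. Delay in a tandem queueing model with mobile queues: an analytical
approximation. \emph{Probab.\ Engrg.\ Inform.\ Sci.}, 28:363--387, 2014.

\bibitem{cheng} D.~W. Cheng and R.~Righter. On the order of tandem queues.
\emph{Queueing Systems}, 21:143--160, 1995.

\bibitem{ding} J.~Ding and B.~S. Greenberg. Bowl shapes are better with
buffers--sometimes. \emph{Probab.\ Engrg.\ Inform.\ Sci.}, 5, 1991.

\bibitem{dmo} M.~Draief, J.~Mairesse, and N.~O'Connell. Queues, stores, and
tableaux. \emph{J.\ Appl.\ Probab.}, 42, 2005. arXiv:0707.4104.

\bibitem{mp} J.~B. Martin and B.~Prabhakar. Fixed points for multi-class
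queues. arXiv:1003.3024, 2010.

\bibitem{muth} E.~J. Muth. The reversibility property of production lines.
\emph{Management Sci.}, 25:152--158, 1979.

\bibitem{petrov} L.~Petrov. Parameter permutation symmetry in particle systems
and random polymers. \emph{SIGMA}, 17:021, 2021.

\bibitem{ps1} L.~Petrov and A.~Saenz. Mapping TASEP back in time.
arXiv:1907.09155, 2019.

\bibitem{ps2} L.~Petrov and A.~Saenz. Rewriting history in integrable
stochastic particle systems. \emph{Comm.\ Math.\ Phys.}, 405, 2024.

\bibitem{tembe} S.~V. Tembe and R.~W. Wolff. The optimal order of service in
tandem queues. \emph{Oper.\ Res.}, 22:824--832, 1974.

\bibitem{tw} P.~Tsoucas and J.~Walrand. On the interchangeability and
stochastic ordering of $\cdot$/M/1 queues in tandem. \emph{Adv.\ Appl.\
Probab.}, 19:515--520, 1987.

\bibitem{weber} R.~R. Weber. The interchangeability of $\cdot$/M/1 queues in
series. \emph{J.\ Appl.\ Probab.}, 16:690--695, 1979.

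\bibitem{wc} H.~White and L.~S. Christie. Queuing with preemptive priorities or
with breakdown. \emph{Oper.\ Res.}, 6:79--95, 1958.

\bibitem{whitt} W.~Whitt. The best order for queues in series.
\emph{Management Sci.}, 31:475--487, 1985.

\bibitem{ys} G.~Yamazaki and H.~Sakasegawa. Properties of duality in tandem
queueing systems. \emph{Ann.\ Inst.\ Statist.\ Math.}, 27:201--212, 1975.

\end{thebibliography}

\end{document}
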